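# The Striped Rank of a Matrix - Sharp Asymptotics and Approximation Rates for the Permuted Striped Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Permuted Striped Block (PSB) matrix is a sum of rank one matrices $\mathbf a\tilde{\mathbf x}$ in which each $\mathbf a$ is binary with exactly $d$ ones. Earlier work recovers such a sum when one has been planted. We ask how many terms are needed when nothing has been planted, and call this number the *striped rank*. For a random integer matrix with $m$ rows, a fixed number of columns and $\theta\log_2 m$ bits per row, we determine the striped rank to first order for all $d\ge3$ and all $\theta$ other than the jump points of the answer. As a function of $\theta$ it climbs an infinite staircase and eventually equals the counting bound $\theta m/(\theta+d-1)$. For $d\geq4$ and $\theta$ above a threshold of order $\sqrt d$, *every* matrix of this precision can be written with asymptotically this many terms. As a consequence we obtain the exact polynomial rate at which PSB matrices approximate arbitrary real matrices in the corresponding regime.

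## 1 Introduction

A short factorization of a data matrix is informative only if unstructured data does not also have one. For ordinary rank a parameter count settles the matter. When one factor is discrete the comparison is harder, because that factor has no continuous parameters and yet can store information about the data.

We study this issue for the Permuted Striped Block (PSB) matrices of Murray and Tanner [1, 2]. These are products $\mathbf Y=\mathbf{AX}$ in which every column of $\mathbf A$ is binary with $d$ ones. An unordered collection of $n=\Theta(m)$ such columns stores about $(d-1)n\log_2m$ bits. We determine how much of this storage can actually be used to fit data.

### 1.1 Data Model and Problem Definition

As in [1], $\mathcal A_d^{m\times n}$ is the set of binary $m\times n$ matrices with $d$ ones per column. Likewise $\mathcal X_k^{n\times N}$ is the set of real $n\times N$ matrices whose columns are $k$ sparse and dissociated, meaning that distinct subsets of the nonzeros have distinct sums. We write
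$$\mathrm{PSB}(n,k):=\{\mathbf{AX}:\mathbf A\in\mathcal A_d^{m\times n},\ \mathbf X\in\mathcal X_k^{n\times N}\}.$$

**Definition 1 (Striped rank).** *For $m>d$, the striped rank $\rho_d(\mathbf Y)$ of $\mathbf Y\in\mathbb R^{m\times N}$ is the least $n$ such that $\mathbf Y=\mathbf{AX}$ with $\mathbf A\in\mathcal A_d^{m\times n}$ and $\mathbf X\in\mathbb R^{n\times N}$.*

Thus $\rho_d(\mathbf Y)$ is the least number of permuted striped blocks, with unrestricted coefficients, that sum to $\mathbf Y$. The binary vectors with $d$ ones span $\mathbb R^m$, so $\rho_d(\mathbf Y)\le m$, with equality for Lebesgue almost every $\mathbf Y$. The question therefore concerns data of finite precision.

**Definition 2 (Precision exponent).** *Let $\Omega_Q:=\{-Q,\dots,Q\}^N$. Fix $d$, $N$ and $\theta>0$, and let $m\to\infty$ with $|\Omega_Q|=m^{\theta+o(1)}$. An $m\times N$ matrix with rows in $\Omega_Q$ is said to have precision exponent $\theta$. We write $Y$ for the random such matrix with independent uniform rows.*

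### 1.2 Motivation and Related Work

Each of the three interpretations of the PSB model in [1] leads to the striped rank.

- **Community detection:** the columns of $\mathbf A$ are read as communities. The striped rank of $Y$ is the number of communities with which pure noise can be explained perfectly.
- **Dictionary learning:** the largest striped rank at a given precision measures the expressive power of sparse binary dictionaries. It also controls the distance from an arbitrary matrix to the PSB class, for which bounds were requested in [1, Section 5].
- **Blind compressed sensing:** for $N=1$, it is the sparsity at which a quantized measurement vector becomes consistent with some encoder, whether or not an encoder produced it.

The guarantees of [1, 2] assume that a sparse factorization exists, so they do not bound the striped rank of other data. We know of no previous general upper bound that improves on $m$ by a constant factor at polynomial precision.

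The closest earlier problem is that of Erdős and Newman [3], who sought a small set $B$ such that $B+B$ contains a given set of $m$ integers. In matrix terms, this constrains the rows of $\mathbf A$ and leaves its columns free. They showed by counting that a typical set of integers up to $m^{2+c}$ needs $|B|>cm/(1+c)$; see also [5]. Our Lemma 6 follows their argument. Alon, Bukh and Sudakov [4] found the worst case order of $|B|$ for integers up to $m^2$ by translating groups of targets into a fixed set. A column with several legs in Section 3.1 uses the same idea. Here, however, each coefficient may be used only $d$ times, so the coefficients created by the construction must themselves be reused by it.

We also use the random greedy method for hypergraph matchings [6, 7, 8]. Lemma 2 is a statement of the type proved by Kahn [8], and we claim no novelty for it. Condition (A3) below is an analogue of the density conditions for almost perfect tilings of random graphs [9] and for linear systems in random sets [10].

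### 1.3 Main Contributions

For $d\ge3$ and $i\ge0$ put
$$V(t):=\frac t{t+d-1},\qquad \theta_i:=2+\frac i{(d-2)i+1},\qquad\theta_\infty:=2+\frac1{d-2}.$$
For $t>2$, with $\ell=\lfloor t\rfloor$ and $\varphi=t-\ell$, put $U(t):=\frac{(\ell+1)\varphi}{d\varphi+t-1}$. Finally let $\theta^*:=\max\{23,\,5+\sqrt{3d}\}$ and
$$F_d(\theta):=\begin{cases}V(1),&0<\theta<1,\\ V(2),&1<\theta<2,\\ V(\theta_i),&\theta_{i-1}<\theta<\theta_i,\quad i\ge1,\\ \max\{V(\theta),U(\theta)\},&\theta\ge\theta_\infty.\end{cases}$$

**Theorem 1.** *In the setting of Definition 2 the following hold.*

1. ***Almost every matrix:*** *if $d\ge3$ and $\theta\notin\{1,\theta_0,\theta_1,\dots\}$, then $\rho_d(Y)/m\to F_d(\theta)$ in probability.*
2. ***Every matrix:*** *if $d\ge4$ and $\theta\ge\theta^*$, then the maximum of $\rho_d(\mathbf Y)$ over all matrices with rows in $\Omega_Q$ is*
$$\Big(\frac\theta{\theta+d-1}+o(1)\Big)m.$$

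| $\theta$ | $(0,1)$ | $(1,2)$ | $(2,\frac52)$ | $(\frac52,\frac83)$ | $(\frac83,\frac{11}4)$ | $\cdots$ | $[3,\infty)$ |
|---|---|---|---|---|---|---|---|
| $F_3(\theta)$ | $\frac13$ | $\frac12$ | $\frac59$ | $\frac47$ | $\frac{11}{19}$ | $\cdots$ | $\frac\theta{\theta+2}$ |

Table 1: The striped rank per row of a random matrix when $d=3$.

The value $V(\theta)$ corresponds to using every bit stored in $\mathbf A$. Above the staircase, $U(\theta)>V(\theta)$ exactly when $(d-\ell)\varphi>\ell(\ell-1)$. This happens just below $\ell+1$ whenever $\ell^2<d$. In particular, the threshold in statement 2 cannot be taken below $\sqrt d$.

**Theorem 2 (Approximation rate).** *Fix $d\ge4$ and $N$. Let $k/m\to\alpha\in(0,1)$ and $n/m\to\beta\ge\alpha$, and suppose that*
$$t:=\frac{(d-1)\min\{\beta,N\alpha\}}{N(1-\alpha)}>\theta^*.$$
*Then*
$$\sup_{\|\mathbf Y\|_F\le1}\ \inf_{\mathbf Z\in\mathrm{PSB}(n,k)}\|\mathbf Y-\mathbf Z\|_F=m^{-t+o(1)}.$$

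Section 2 gives a general procedure for building factorizations out of small linear systems. Section 3 proves Theorem 1 and Section 4 proves Theorem 2. All lemmas are proved in the Appendix.

## 2 Algorithmic Ideas

We fit the rows of $\mathbf Y$ in small groups. Each group creates a few columns of $\mathbf A$ but uses only some of their ones. The remaining ones are offered to later groups, which search for offers whose coefficients solve their own equations. The main point is that the coefficients created in this way are random enough for the search to be repeated indefinitely.

We use the following conventions.

- The coefficient of a column of $\mathbf A$ is the corresponding row of $\mathbf X$. In this section coefficients lie in $\mathbb Z^N$, apart from those used for patching.
- $L\to\infty$ is a list length, $\Omega:=\Omega_W$ is a box, and $M:=|\Omega|=L^{\theta+o(1)}$.
- The small linear systems are fixed as $L\to\infty$, and implied constants may depend on them.

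It is enough to fit most of the rows and to use most of the ones.

**Lemma 1 (Patching).** *Let $\mathbf A'$ be binary with $n$ columns, each with at most $d$ ones, and with $dn-D$ ones in total. If $\mathbf Y$ and $\mathbf A'\mathbf X'$ differ in $j$ rows, then $\rho_d(\mathbf Y)\le n+(d+1)(j+D)$.*

### 2.1 Gadgets

**Definition 3 (Gadget).** *A gadget is a pair of matrices $\mathbf B\in\{0,1\}^{a\times b}$ and $\mathbf C\in\{0,1\}^{a\times s}$, with at most $d$ ones in each column of $\mathbf B$ and exactly one in each column of $\mathbf C$. Its equation is*
$$\mathbf Bx+\mathbf Cu=y,\qquad x\in(\mathbb Z^N)^b,\quad u\in(\mathbb Z^N)^s,\quad y\in(\mathbb Z^N)^a.\tag{2.1}$$

The *columns* of the gadget are those of $\mathbf B$, and its *inputs* are the columns of $\mathbf C$. A column with $d-j$ ones has $j$ *outputs*. With $s'$ the total number of outputs, the *excess* is $\Delta:=s-s'$. The *weight* of a row is its number of ones in $[\mathbf B\ \mathbf C]$. Its *size* is one plus its number of inputs.

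A *feed* partitions the rows into $\kappa$ *bundles* and gives each bundle a list of $L$ *items*, each prescribing $y$ on that bundle. A *draw* $y$ is obtained by choosing one item per bundle, uniformly and independently. For $J\subseteq[s]$ define
$$\Lambda_J:=\{\lambda\in\mathbb R^a:\lambda^T\mathbf B=0,\ \operatorname{supp}(\lambda^T\mathbf C)\subseteq J\},\qquad c(J):=\dim\Lambda_J-\dim\Lambda_\emptyset.$$
Thus $c(J)$ is the number of independent equations that (2.1) imposes on $u_J$. Let $P_J$ be the probability that two independent draws satisfy $\lambda^Ty=\lambda^Ty'$ for all $\lambda\in\Lambda_J$.

**Definition 4 (Admissibility).** *A gadget with a feed is admissible if the following hold.*

- **(A1)** *For $y=0$, equation (2.1) has a random solution in which each of the $b+s$ unknowns is uniform on $\Omega$.*
- **(A2)** *For every draw, (2.1) has an integer solution with entries $\mathcal O(W/\log L)$.*
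- **(A3)** *There is a fixed $t>\theta$ such that $P_J=\mathcal O(L^{|J|-1-tc(J)})$ whenever $c(J)>0$.*

A disjoint union of admissible gadgets is admissible, because $c(J)$ is additive and $P_J$ is multiplicative.

### 2.2 Placing copies of a gadget

**Definition 5 (Well spread list).** *A random list $(u_i)$ of at most $L$ elements of $\Omega$ is well spread if its expected length is $(1-o(1))L$ and, uniformly in $v,v'\in\Omega$,*
$$\mathbb E\,\#\{i:u_i=v\}\le(1+o(1))\frac LM,\qquad \mathbb E\,\#\{i\ne i':u_i=v,\ u_{i'}=v'\}\le(1+o(1))\frac{L^2}{M^2}.$$

A list of $L$ independent uniform elements is well spread. Given a feed and one list per input, a *copy* of the gadget consists of one item per bundle, one entry per input list, and a vector $x\in\Omega^b$ solving (2.1). Two copies are *disjoint* if they share no item and no list entry.

We select disjoint copies using the next lemma. The degree of a vertex, or the codegree of two distinct vertices, is the total weight of the edges containing it or them.

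**Lemma 2 (Rounding a fractional matching).** *For all $r\ge1$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Every finite $r$-uniform multihypergraph with edge weights $\mu\geq0$, degrees at most $1$ and codegrees at most $\delta$ has a random matching $\mathcal M$ such that, for all edges $f\neq f'$,*
$$|\mathbb P(f\in\mathcal M)-\mu(f)|\le\varepsilon\mu(f),\qquad\mathbb P(f,f'\in\mathcal M)\le(1+\varepsilon)\mu(f)\mu(f').$$

**Lemma 3 (Placement preserves spread).** *Given an admissible gadget and independent well spread input lists, there is a random family of disjoint copies of expected size $(1-o(1))L$ such that, for each $l\in[b]$, the list of the values of $x_l$ in these copies is well spread.*

### 2.3 The Gadget Based Factorization algorithm (GBF)

The rows of the data matrix are supplied to a gadget in one of two ways.

- **Deterministic mode:** the rows make up the items of the feeds. We require that, for each fixed $K$, all but $\mathcal O(1)$ rows can be divided among $K$ admissible feeds of a common length $L$.
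- **Random mode:** we take $W=Q$ and *augment* the gadget by giving each row one further input, whose list consists of $L$ negated rows of $Y$. The feed is a single bundle of zero items, and we require the augmented gadget to be admissible. Here (A2) is trivial, and (A3) holds if $|J|\ge tc(J)+1$ whenever $c(J)>0$. The excess, sizes and weights still refer to the original gadget.

**Algorithm 1** GBF($\mathbf Y$, gadget, $T$)

1. Set $p\leftarrow\min\{s,s'\}$ and create a node $(j,z)$ for each $j\in[T]$ and $z\in\mathbb Z_{p+1}^T$. Divide the data rows equally among the nodes.
2. For $j=1,\dots,T$, apply Lemma 3 at each node $(j,z)$ with fresh randomness. If $j\ge2$ and $i\le p$, input $i$ receives the list of coefficients of the column owning output $i$ at node $(j-1,z+i\mathbf e_j)$. Every other input of the original gadget receives $L$ fresh uniform elements of $\Omega$.
3. For each column of each selected copy, create a binary column with the corresponding coefficient. Give it its ones within that copy, and a one in each later row that uses it as an input.
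4. Apply Lemma 1.

**Lemma 4 (Cost of GBF).** *In either mode, for data with $m\to\infty$ rows,*
$$\limsup\frac{\mathbb E\rho_d}m\le\frac{b+(d+1)|\Delta|}a.$$

It therefore remains to design large admissible gadgets with bounded excess and few columns per row.

## 3 Theoretical Guarantees

### 3.1 Sources, checks and caterpillars

Call a gadget a tree if the bipartite graph of $[\mathbf B\ \mathbf C]$ is a tree. We use three kinds.

- A *source* has one row, one column and no inputs. Its excess is $1-d$.
- An *$r$-check* has one row, no columns and $r$ inputs. Its excess is $r$.
- A *caterpillar* has columns arranged in a path, with consecutive columns joined by a *spine row*. Each remaining row meets one column and is called a *leg*. Any row may have inputs.

Given $J$, call a row *active* if all its inputs lie in $J$. Deleting the inactive rows cuts a caterpillar into *segments*.

**Lemma 5 (Tree gadgets).**

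1. *A tree in which every row has weight at least two satisfies (A1).*
2. *A tree has excess $\Delta=(a+s-1)-(d-1)b$.*
3. *For a caterpillar, a basis of $\Lambda_J$ is given by the alternating sums of rows along the paths between consecutive active legs of each segment. A segment with $c+1$ legs thus contributes $c$ basis vectors.*

### 3.2 Key supporting Lemmas

The first lemma applies a counting bound to every set of rows. It accounts for both $V$ and $U$.

**Lemma 6 (Counting bound).** *Let $\theta\ge1$. With high probability, every factorization $Y=\mathbf{AX}$ with $\mathbf A\in\mathcal A_d^{m\times n}$ and $n\le m$ satisfies*
$$\sum_{j\in\mathcal R}(\theta-w_j)\le(\theta-1)n+o(m)\qquad\text{for all }\mathcal R\subseteq[m],$$
*where $w_j$ is the number of ones in row $j$ of $\mathbf A$.*

The staircase has a different cause. Its $i$th step is attained by trees with $i$ columns, and these cease to be plentiful when $\theta$ passes $\theta_i$.

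**Lemma 7 (Staircase bound).** *If $i\ge1$ and $\theta>\theta_{i-1}$, then with high probability $\rho_d(Y)\ge(V(\theta_i)-o(1))m$.*

**Lemma 8 (Gadgets for random data).** *Under the assumptions of statement 1 of Theorem 1, for every $\varepsilon>0$ there is a gadget with admissible augmentation and $(b+(d+1)|\Delta|)/a\le F_d(\theta)+\varepsilon$.*

For an arbitrary matrix, different choices of rows may have the same signed sum, which reduces the freedom available in the search. Each such coincidence, however, is a linear relation that saves a column. The last two lemmas show that for $d\ge4$ the saving covers the loss.

A *$j$-relation* is a sequence of $2j$ rows, with distinct indices, whose alternating sum is zero. In both lemmas $d\ge4$, $t>\theta\ge\theta^*$ and $g:=\lceil t/(d-1)\rceil$. The matrix $\mathbf Y'$ has $m'$ rows in $\Omega_Q$, where $m/\log m\le m'\le m$, and the error terms are uniform in $\mathbf Y'$.

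**Lemma 9 (Rows without short relations).** *If $\mathbf Y'$ has no $j$-relation with $j\le g+1$, then $\rho_d(\mathbf Y')\le(V(t)+o(1))m'$.*

**Lemma 10 (Rows in short relations).** *If the rows of $\mathbf Y'$ are partitioned into $j$-relations for a single $j\le g+1$, and no row value occurs $d$ or more times, then $\rho_d(\mathbf Y')\le(V(t)+o(1))m'$.*

### 3.3 Proof of Theorem 1

*Proof of statement 1.* Lemmas 4 and 8 give $\limsup\mathbb E\rho_d(Y)/m\le F_d(\theta)$. Since $\rho_d\ge0$, it suffices to show that $n:=\rho_d(Y)\ge(F_d(\theta)-o(1))m$ with high probability.

All but $o(m)$ rows of $Y$ are nonzero, so $dn\ge m-o(m)$. This settles $\theta<1$.

For $\theta>1$, Lemma 6 with $\mathcal R=[m]$ gives $n\ge(V(\theta)-o(1))m$. Now write $\ell=\lfloor\theta\rfloor$ and $\varphi=\theta-\ell$, and take $\mathcal R=\{j:w_j\le\ell\}$. Every integer $w$ satisfies $\max\{\theta-w,0\}\ge\varphi(\ell+1-w)$. Hence
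$$\varphi\big((\ell+1)m-dn\big)\le(\theta-1)n+o(m).$$
This gives $n\ge(V(2)-o(1))m$ for $1<\theta<2$, and $n\ge(U(\theta)-o(1))m$ for $\theta>2$. Lemma 7 covers the remaining range $2<\theta<\theta_\infty$. □

*Proof of statement 2.* The lower bound follows from Lemma 6. For the upper bound fix $t>\theta$ and any $\mathbf Y$.

Remove groups of $d$ equal rows for as long as possible. Each group costs one column, and $1/d\le V(t)$. Next remove $j$-relations with $j\le g+1$ for as long as possible, sorting them into classes according to $j$. The remaining rows form one more class.

There are at most $g+2$ classes. Those with fewer than $m/\log m$ rows cost $o(m)$ columns by Lemma 1. Each other class is covered by Lemma 9 or 10. Combining the factorizations gives $\rho_d(\mathbf Y)\le(V(t)+o(1))m$. Now let $t\downarrow\theta$. □

## 4 Projection onto the PSB matrices

*Proof of Theorem 2.* Put $\beta':=\min\{\beta,N\alpha\}$. The point $(\alpha,\beta')$ lies on the line $Nt(1-x)=(d-1)y$, between its intersections with $y=x$ and $y=Nx$. So for some $\nu\in[0,1]$,
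$$(\alpha,\beta')=\nu\big(V(Nt),V(Nt)\big)+(1-\nu)\big(V(t),NV(t)\big).\tag{4.1}$$

Fix $\theta\in[\theta^*,t)$, let $Q=\lceil m^\theta\rceil$, and let $\|\mathbf Y\|_F\le1$. At most $m/\log^2m$ rows have an entry larger than $\log m/\sqrt m$ in magnitude. Represent these exactly with $o(m)$ columns by Lemma 1, and replace them by zero. Round the remaining entries to multiples of $\log m/(Q\sqrt m)$. The Frobenius error is at most $m^{-\theta+o(1)}$, and after rescaling all rows lie in $\Omega_Q$.

Apply statement 2 of Theorem 1 to the first $\lfloor\nu m\rfloor$ rows as one matrix, with exponent $N\theta$. On the other rows apply it to each of the $N$ columns separately, with exponent $\theta$. The sparsity and the dictionary size, divided by $m$, are at most
$$\nu V(N\theta)+(1-\nu)V(\theta)+o(1)\qquad\text{and}\qquad\nu V(N\theta)+(1-\nu)NV(\theta)+o(1).$$
By (4.1) these are eventually below $k/m$ and $n/m$. Add unused columns, and perturb the nonzero coefficients by an arbitrarily small amount to make them dissociated. Letting $\theta\uparrow t$ proves the upper bound.

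For the lower bound, a PSB matrix uses at most $n':=\min\{n,Nk\}$ distinct columns. The number of choices for this set is at most
$$\sum_{j\le n'}\frac{m^{dj}}{j!}\le e^mm^{(d-1)n'},$$
and there are at most $2^{n'N}$ choices of supports. Hence $\mathrm{PSB}(n,k)$ lies in $e^{\mathcal O(m)}m^{(d-1)n'}$ subspaces of dimension $Nk$.

A product of two unit balls lies in a ball of radius $\sqrt2$. The points within distance $\eta$ of one such subspace therefore occupy at most a fraction $2^{mN/2}\eta^{N(m-k)}$ of the unit ball. If these sets cover the ball then $\eta\ge m^{-t-o(1)}$. □

The same count shows that a dictionary fixed in advance, with $\mathcal O(m)$ columns, leaves a worst case error bounded away from zero. The decay in Theorem 2 is therefore due to the freedom to choose $\mathbf A$.

## 5 Conclusions and future extensions

Exact factorizations with a constant fraction fewer blocks than rows are forced by polynomial precision alone. Theorem 1 gives that fraction for random data, and shows that at high precision no data is asymptotically harder to fit than random data. The following cases are not settled here.

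- **The worst case at low precision, and for $d=3$:** it can differ from the typical case. The vector $(m+1,\dots,2m)^T$ has no zero entry, no repeated entry, and no entry equal to the sum of two others. The proof of Lemma 7 with $i=1$ then gives striped rank at least $V(\theta_1)m$, which exceeds the typical value for $1<\theta<2$.
- **The jump points:** we have not described the transitions at $\theta=1$ and $\theta=\theta_i$.
- **Growing $N$ and practical algorithms:** our results keep $N$ fixed. For fixed accuracy the hypergraphs in GBF have size polynomial in $m$, but the exponent is far too large for practical use.

## A Proofs deferred to Appendix

### A.1 Proof of Lemma 1 - patching

Add ones arbitrarily until every column has $d$ of them. At most $j+D$ rows are now wrong. On any $d+1$ coordinates, the $d+1$ binary vectors with $d$ ones form an invertible matrix. So each standard basis vector is a combination of $d+1$ permitted columns, and each wrong row can be corrected at that cost. □

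### A.2 Proof of Lemma 2 - rounding a fractional matching

Consider any sequence of hypergraphs with $\delta\to0$. Let $p(t)$ solve $p'=-p^r$ with $p(0)=1$, so that $p(t)\to0$ as $t\to\infty$.

Initially all vertices are alive. Each edge $f$ has a Poisson clock of rate $\mu(f)$. If it rings while all vertices of $f$ are alive, then $f$ is accepted and these vertices die. In addition, each vertex $v$ dies spontaneously at rate $(1-\deg v)p(t)^{r-1}$. The probability $q_S(t)$ that all vertices of $S$ are alive satisfies
$$q_S'=-\sum_{f\cap S\ne\emptyset}\mu(f)q_{S\cup f}-p^{r-1}q_S\sum_{v\in S}(1-\deg v).$$

*Claim.* Let $Z$ be a set of at most $r$ vertices, and start the process at time $t_0$ from a random state. Let $D_j(t)$ be the maximum of $|q_S(t)-p(t)^{|S|}|$ over sets $S$ disjoint from $Z$ with $|S|\le j$. If $D_j(t_0)\to0$ for all $j$, then $D_j(t)\to0$ for all $j$ and all $t\ge t_0$.

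To see this, note that the edges meeting $S$ twice, or meeting both $S$ and $Z$, have total weight $\mathcal O_j(\delta)$. Since $(p^{|S|})'=-|S|p^{|S|+r-1}$, it follows that
$$|(q_S-p^{|S|})'|\le jD_{j+r-1}+\mathcal O_j(\delta).$$
So $E_j:=\limsup D_j\le1$ satisfies $E_j(t)\le j\int_{t_0}^tE_{j+r-1}$. Iterating $I$ times gives
$$E_j(t)\le\frac{(t-t_0)^I}{I!}\prod_{i=0}^{I-1}\big(j+i(r-1)\big).$$
This tends to zero as $I\to\infty$ if $t-t_0\le1/r$. Repeating on successive intervals proves the claim.

Let $\mathcal M$ consist of the edges accepted by a fixed time $H$. The claim with $Z=\emptyset$ and $t_0=0$ gives
$$\mathbb P(f\in\mathcal M)=\mu(f)\int_0^Hq_f=(1-p(H)+o(1))\mu(f).$$

Intersecting edges are never both accepted. For disjoint $f,f'$, acceptance of $f$ at time $t_1$ and of $f'$ at time $t_2>t_1$ has density $\mu(f)q_f(t_1)\,\mu(f')\tilde q_{f'}(t_2)$. Here $\tilde q$ refers to the process conditioned on accepting $f$ at $t_1$, which has $\tilde q_S(t_1)=q_{S\cup f}(t_1)/q_f(t_1)$ for $S$ disjoint from $f$. The claim with $Z=f$ gives $\tilde q_{f'}(t_2)\to p(t_2)^r$. Integrating over both orders, by dominated convergence,
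$$\mathbb P(f,f'\in\mathcal M)=\big((1-p(H))^2+o(1)\big)\mu(f)\mu(f').$$
The edges may be chosen arbitrarily along the sequence, so both estimates are uniform. Take $H$ large. □

### A.3 Proof of Lemma 3 - placement preserves spread

**Measures on solutions.** Fix an integer basis $(\mathbf v_i)$ of the kernel of $[\mathbf B\ \mathbf C]$, and let $q=\lfloor W/\log L\rfloor$. For a draw $y$, add together the solution from (A2), the random solution from (A1), and $\sum_i\mathbf v_i\zeta_i$, where the $\zeta_i$ are independent and uniform on $\Omega_q$. Let $\pi_y$ be the law of this solution, restricted to $\Omega^{b+s}$. Uniformly in $y$:

1. $\pi_y$ has total mass $1-o(1)$;
2. each unknown takes each value with mass at most $1/M$;
3. $\pi_y(u_J=v)\le M^{c(J)-|J|}L^{o(1)}$ for all $J$ and $v$.

The first two hold because each unknown is a uniform element of $\Omega$ plus an independent shift of size $\mathcal O(W/\log L)$.

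For the third, the linear forms in $u_J$ that vanish on the kernel are the $\lambda^T\mathbf C$ with $\lambda\in\Lambda_J$. These form a space of dimension $c(J)$. Hence $|J|-c(J)$ of the $\mathbf v_i$ have independent projections onto $J$. Given all the other randomness, $u_J$ determines the corresponding $\zeta_i$, and $|\Omega_q|=ML^{-o(1)}$.

**The hypergraph.** The vertices are the items and the list entries. They form $\kappa+s$ parts, each of size at most $L$. The edges are the copies, with weights
$$\mu(f):=L^{1-\kappa-s}M^s\pi_y(x,u).$$
Let $\psi_i(v)$ be $M/L$ times the expected multiplicity of $v$ in list $i$. For some $\eta=o(1)$ we have $\psi_i\le1+\eta$, while the average of $\psi_i$ over $\Omega$ is at least $1-\eta$. By independence of the lists,
$$\mathbb E\sum_f\mu(f)=L\,\mathbb E_y\sum_{x,u}\pi_y(x,u)\prod_i\psi_i(u_i)\ge(1-o(1))L.\tag{A.1}$$
The inequality uses $\prod_i\psi_i\ge1-\sum_i\big(1-\psi_i/(1+\eta)\big)$ together with properties 1 and 2.

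**Second moments.** For a set $I$ of bundles and a set $J$ of inputs, consider the ordered pairs of edges that use the same items in the bundles of $I$, and the same entries in exactly the lists of $J$. Let $S(I,J)$ be the expected sum of $\mu(f)\mu(f')$ over these pairs. Definition 5 and independence give
$$S(I,J)\le(1+o(1))L^{2-|J|}M^{|J|}\ \mathbb E_{y,y'}\Big[\mathbf 1_I\sum_v\pi_y(u_J=v)\pi_{y'}(u_J=v)\Big],\tag{A.2}$$
where $\mathbf 1_I$ indicates agreement of the items on $I$, an event of probability $L^{-|I|}$. There are three cases.

- If $|I|+|J|=1$, then $S(I,J)\le(1+o(1))L$, using property 2 when $|J|=1$.
- If $|I|+|J|\ge2$ and $c(J)=0$, then property 3 gives $S(I,J)\le L^{2-|I|-|J|+o(1)}=o(L)$.
- If $c(J)>0$, the inner sum vanishes unless $\lambda^Ty=\lambda^Ty'$ for all $\lambda\in\Lambda_J$. Property 3 and (A3) then give $S(I,J)\le L^{1-(t-\theta)c(J)+o(1)}=o(L)$.

So in each part $\mathbb E\sum_v(\deg v)^2\le(1+o(1))L$. Together with (A.1) and the last two cases, this yields
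$$\mathbb E\sum_v(\deg v-1)^2=o(L),\qquad\mathbb E\sum_{v\ne v'}\operatorname{codeg}(v,v')^2=o(L).$$

**The matching.** Delete every edge containing a vertex of degree above $1+\delta$ or a pair of codegree above $\delta$. The weight lost is at most
$$\frac{1+\delta}{\delta^2}\sum_v(\deg v-1)^2+\frac1\delta\sum_{v\neq v'}\operatorname{codeg}(v,v')^2.$$
This has expectation $o(L)$ if $\delta\to0$ slowly enough. Divide the remaining weights by $1+\delta$ and apply Lemma 2. The resulting matching has expected size $(1-o(1))L$, and size at most $L$.

By Lemma 2, the expected number of selected copies with $x_l=v$ is at most $1+o(1)$ times the sum in (A.1) restricted to $x_l=v$. By property 2 this is at most $(1+o(1))L/M$. Distinct selected copies are disjoint. So the computation of (A.2) with $I=J=\emptyset$, restricted to $x_l=v$ and $x_l'=v'$, bounds the expected number of such pairs by $(1+o(1))L^2/M^2$. □

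### A.4 Proof of Lemma 4 - cost of GBF

Fix $T$. There are $K=T(p+1)^T$ nodes, and $L=m/(aK)-\mathcal O(1)$.

The node $(j-1,z+i\mathbf e_j)$ and all its ancestors have $j$th coordinate $z_j+i$. The input lists of $(j,z)$ therefore depend on disjoint sets of independent random variables, and are independent. By induction on $j$, Lemma 3 applies at every node. Different outputs of a node go to different nodes, so step 3 creates binary columns with at most $d$ ones. It creates at most $bLK\le bm/a$ of them.

A data row is reproduced correctly unless it lies in no selected copy, or one of its inputs came from a fresh list. The expected number of wrong rows is thus at most $LK(s-p+p/T)+o(m)$.

A one is missing only if the corresponding output is connected to no node, or is connected but its entry is not used. The expected number of missing ones is thus at most $LK(s'-p+p/T)+o(m)$.

Lemma 1 now gives
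$$\limsup\frac{\mathbb E\rho_d}m\le\frac{b+(d+1)(|\Delta|+2p/T)}a.$$
Let $T\to\infty$. □

### A.5 Proof of Lemma 5 - tree gadgets

For statement 1, work in one of the $N$ coordinates at a time. Let $v$ be uniform on $\{-W,\dots,W\}$. The pair $(v,-v)$ has uniform marginals and sum zero. For a triple we use the classical magic rectangle arrangement: put $v'=v+W$ if $v\le0$, and $v'=v-W-1$ otherwise. Both $v'$ and $v+v'$ are uniform, so $(v,v',-v-v')$ also has uniform marginals and sum zero.

Any row of weight at least two splits into pairs and triples, so it has such a coupling. Root the tree at an unknown and proceed outwards. At each row, sample the new unknowns from this coupling conditionally on the one already sampled.

For statement 2, $\mathbf B$ has $a+b-1$ ones, so $s'=db-(a+b-1)$.

For statement 3, $\Lambda_J$ is the left kernel of $\mathbf B$ restricted to the active rows. A segment with $j$ columns has $j-1$ independent spine rows, and any one leg raises the rank to $j$. With $c+1$ legs its left kernel therefore has dimension $c$. The $c$ alternating sums lie in this kernel, and they are independent because each introduces a new leg. □

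### A.6 Proof of Lemma 6 - counting bound

A vector in a fixed subspace of dimension at most $n'$ is determined by at most $n'$ fixed coordinates. So, given $n'$ vectors in $\mathbb R^{\mathcal R}$,
$$\mathbb P(\text{all columns of }Y\text{, restricted to }\mathcal R,\text{ lie in their span})\le|\Omega_Q|^{n'-|\mathcal R|}.\tag{A.3}$$
Consider sets of $n'\le m$ distinct nonzero binary vectors on $\mathcal R$, with at most $d$ ones each and $\omega$ ones in total. Their number is at most $d^{n'}m^\omega/n'!\le(ed)^mm^{\omega-n'}$. Take a union bound over these sets and over $\mathcal R$, $n'$ and $\omega$. With high probability, every set for which the event in (A.3) occurs satisfies
$$\theta(|\mathcal R|-n')\le\omega-n'+o(m).$$
Apply this to the distinct nonzero columns of $\mathbf A$ restricted to $\mathcal R$. For these, $n'\le n$ and $\omega\le\sum_{j\in\mathcal R}w_j$. □

### A.7 Proof of Lemma 7 - staircase bound

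Fix $v$ and $c$ with $v-1<\theta c$. By (A.3), the expected number of $v$-sets of rows on which $Y$ is spanned by $v-c$ binary vectors is $\mathcal O(m^v|\Omega_Q|^{-c})=o(m)$. Hence, with high probability, in every factorization
$$\text{only }o(m)\text{ sets of }v\text{ rows meet at most }v-c\text{ columns of }\mathbf A.\tag{A.4}$$

Write $\theta_i=2+\delta$, so that $\delta<1/(d-2)\le1$. Give row $j$ the charge $w_j-\theta_i$, and give each column the charge $1+\delta$. The total charge is $(\theta_i+d-1)n-\theta_im$. We show that it is at least $-o(m)$.

Rows of weight at least three have nonnegative charge. Call a column *private* if it meets a row of weight one, and pair it with one such row. Each pair has charge zero. As $\theta>2$, we may apply (A.4) with $c=1$ and $v=1,2,3$. It shows that only $o(m)$ rows have weight zero, or have weight one and are unpaired, or have weight two and join two private columns.

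Join two nonprivate columns if they share a row of weight two. A component with $j$ columns has at least $j-1$ internal rows, so it meets at most $(d-1)j+1$ rows of weight two. Assign these rows to it. If there are at most $(d-1)j$ of them, the charge of the component and its rows is at least $j(1-(d-2)\delta)\ge0$.

Otherwise the component is a tree with $(d-2)j+2$ rows leading to private columns, and its charge is
$$j-\delta\big((d-2)j+1\big).$$
This is nonnegative for $j\ge i$. For $j<i$, take the rows of the component together with the paired rows of the private columns they meet. This is a set of $v$ rows meeting $v-c$ columns, where $c=(d-2)j+1$ and
$$v-1\le(2d-3)j+2=\theta_jc<\theta c.$$
By (A.4) there are $o(m)$ such components, and each has bounded charge. □

### A.8 Proof of Lemma 8 - gadgets for random data

All components below are trees whose augmented rows have weight at least two, so (A1) holds. An augmented source has $c(J)=0$ for every $J$. An augmented $r$-check satisfies (A3) if $r>\theta$. By Lemma 5, an augmented caterpillar satisfies (A3) for a given $t>\theta$ if
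$$\text{every segment with }c+1\ge2\text{ legs has total size at least }tc+1.\tag{A.5}$$

We construct arbitrarily large gadgets with
$$\Delta=t(a-b)-(d-1)b+\mathcal O(1),\tag{A.6}$$
where the constant does not depend on the size of the gadget. Adding a source preserves (A.6). So if $\Delta\ge0$, we can add sources until $\Delta=\mathcal O(1)$, and then $b/a\to V(t)$.

**The range $\theta<2$.** Take $t=\lceil\theta\rceil>\theta$ and many disjoint $t$-checks. Then (A.6) holds without error and $\Delta>0$.

**The range $\theta_{i-1}<\theta<\theta_i$.** Take $t=\theta_i$. Use a caterpillar with $i$ columns, $d-2$ legs per column, and one more leg at each end. Give each leg one input and the spine rows none.

A segment with $j$ columns and $c+1$ legs has size $j+2c+1$. Moreover $c\le(d-2)j$ if $j<i$, and $c\le(d-2)i+1$ if $j=i$. In both cases $j\ge(t-2)c$, which is (A.5). There are no outputs, and (A.6) holds without error. Take many disjoint copies.

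**The range $\theta\ge\theta_\infty$.** Take a noninteger $t>\theta$, and write $\ell=\lfloor t\rfloor$ and $\varphi=t-\ell$. Build a caterpillar from left to right while tracking the *level*
$$\sigma:=\ell-1+(\text{total size of the rows so far})-t\cdot(\text{number of legs so far}).$$
On arrival at each column the level will lie in $[t-2,t-1)$, as it does initially. At that column do the following.

1. Attach $\min\{d-2,\lfloor\sigma/\varphi\rfloor\}\ge1$ legs of size $\ell$. Each lowers the level by $\varphi$.
2. If the level is still at least $t-2$, reduce the size of the last leg by one.
3. Unless this is the last column, add a spine row whose size is the positive integer that returns the level to $[t-2,t-1)$.

*Case A: $(d-2)\varphi\ge\ell-1$.* This includes $\ell=2$, since $t>\theta_\infty$. Here $\sigma/\varphi<(t-1)/\varphi\le d-1$. So step 1 takes the level into $[0,\varphi)$, step 2 is not used, and each spine row has size $\ell-1$. Every row has weight $\ell$.

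*Case B: $(d-2)\varphi<\ell-1$.* Here $\ell\ge3$, so step 2, when used, leaves a level of at least $t-3>0$. Also
$$\lfloor\sigma/\varphi\rfloor>\frac{\ell-2}\varphi>\frac{d-2}2.$$
Each column therefore has at least $(d-1)/2$ legs.

In both cases the level always lies in $[0,t-1)$. Across the rows from the first to the last leg of a segment it thus falls by less than $t-1$. Each omitted leg has size below $t$, and so only lowered the level. A segment with $c+1$ legs therefore has size greater than $t(c+1)-(t-1)$, which proves (A.5).

The number of legs is $a-b+1$ and the total size is $a+s$. Boundedness of the level and Lemma 5 give (A.6). If $\Delta\ge0$, adding sources gives the ratio $V(t)$. In Case B this always applies to long caterpillars, since $\Delta\ge(t/2-1)(d-1)b-\mathcal O(1)$.

If $\Delta<0$ in Case A, add $(\ell+1)$-checks until $\Delta=\mathcal O(1)$. In any gadget the total row weight is $db+\Delta$. For the caterpillar alone, with $a_0$ rows, this and (A.6) give $\varphi a_0=(t-1)b+\mathcal O(1)$. For the whole gadget it gives $(\ell+1)a-a_0=db+\mathcal O(1)$. Hence $b/a\to U(t)$.

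In every case the limiting ratio is at most $F_d(t)$. Let $t\downarrow\theta$, using right continuity of $F_d$ on $[\theta_\infty,\infty)$. □

### A.9 Proof of Lemma 9 - rows without short relations

Here and in A.10 we use the deterministic mode with $W=Q\lceil\log m\rceil$. Since $L=m^{1+o(1)}$, we have $M=L^{\theta+o(1)}$. Put $\tau:=t/(d-1)$, so that $g=\lceil\tau\rceil$. We first check that
$$t-2\ge(2g+1)(1+1/\tau).\tag{A.7}$$
If $\tau\le1$, this reads $t(t-5)\ge3(d-1)$, which follows from $t\ge5+\sqrt{3d}$. Otherwise $1<\tau\le t/3$, and the right side is at most
$$2\tau+5+3/\tau\le\max\{10,\ 2t/3+5+9/t\}\le t-2,$$
because $t\ge23$.

**The gadget.** Start with one column carrying one leg, and call this section $0$. For $i=1,\dots,z$, section $i$ extends the spine by $g_i:=\lceil i\tau\rceil-\lceil(i-1)\tau\rceil\le g$ rows and columns, and then attaches one leg to the last column. Every leg has $\gamma:=\lfloor t\rfloor-g-1$ inputs. By (A.7), $\gamma\ge2+2/\tau$.

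A run of sections with $g_i=0$ has length less than $1/\tau\le d-2$. So each column has at most $d-2$ legs, and at most $d$ ones.

Before spine inputs are added, each section has size at most $\lfloor t\rfloor$. Let $D_i$ be $ti$ minus the total size of sections $1,\dots,i$, with $D_0=0$. Whenever $g_i\ge1$, give one spine row of section $i$ enough inputs to make $D_i\in[0,1)$. If $g_i=0$ then $g=1$, and $0\le D_i-D_{i-1}<2$. Hence $0\le D_i<1+2/\tau$ for all $i$.

We have $a-b=z$, $b=\tau z+\mathcal O(1)$ and $a+s=tz+\mathcal O(1)$. So $\Delta=\mathcal O(1)$ by Lemma 5, and $b/a\to V(t)$ as $z\to\infty$.

**Admissibility.** Make each row a bundle, and divide the data rows among the bundles arbitrarily. Lemma 5 gives (A1). For (A2), set the first column and all spine inputs to zero, solve along the spine, and use one input of each leg to solve that leg. The entries are $\mathcal O(Q)$.

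For (A3), note that $\Lambda_\emptyset=0$, since every leg has an input. Next, a fixed signed sum of the at most $g+1$ rows of a section determines the items chosen for that section. Indeed, two choices with the same sum that differ in $j\geq1$ places would give a $j$-relation.

Consider a segment whose active legs lie in sections $i_0<\dots<i_c$, where $c\ge1$. Let $h$ be the number of rows in sections $i_1,\dots,i_c$. Fix $y'$ and reveal $y$ section by section. The basis vector of Lemma 5 ending in section $i_j$ has coefficient $\pm1$ on every row of that section, and involves no later row. At most one choice of items for the section therefore satisfies its equation. It follows that $P_J\le L^{-\sum h}$, where the sum is over these segments.

All spine inputs of sections $i_0+1,\dots,i_c$ lie in $J$. In each of the $i_c-i_0-c$ sections whose leg is inactive, the rows and leg inputs number at most $t$. So $h$, plus the number of inputs of the segment, is at least
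$$\gamma+\big(t(i_c-i_0)-D_{i_c}+D_{i_0}\big)-t(i_c-i_0-c)\ \ge\ tc+\gamma-1-2/\tau\ \ge\ tc+1.$$
Summing over segments gives $|J|+\sum h\ge tc(J)+1$, which proves (A3). Apply Lemma 4 and let $z\to\infty$. □

### A.10 Proof of Lemma 10 - rows in short relations

Form a chain of $z$ cycles of length $2j$, in which consecutive cycles share one vertex and no vertex lies in three cycles. For $j=1$ a cycle is a double edge. Regard the vertices as columns and the edges as rows. Each column has at most $4\le d$ ones, so this is a gadget with no inputs. It has $2jz$ rows, $b=(2j-1)z+1$ columns and $db-4jz$ outputs.

Make the whole chain one bundle, with each item consisting of $z$ of the given relations. The graph is bipartite, so assigning $v$ to one side and $-v$ to the other, with $v$ uniform on $\Omega$, gives (A1). For (A2), set one column to zero and solve around the cycles. The last equation of each cycle holds because its alternating sum vanishes. Condition (A3) is vacuous.

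Let $r=\lceil t\rceil$, and add $r$-checks until $|\Delta|<r$. Each check is its own bundle, fed with single rows taken from the relations not used for chains. A check satisfies (A1) by Lemma 5, and (A2) by setting one input equal to $y$. The only $J$ with $c(J)>0$ consists of all its inputs. For this $J$ we have $P_J\le d/L=\mathcal O(L^{r-1-t})$, since no row value occurs $d$ times. The union is therefore admissible.

As $z\to\infty$,
$$\frac ab\to1+\frac1r\Big(\frac{r-2}{2j-1}+d-2\Big)\ \ge\ 1+\frac{d-1+1/\tau}r\ =\ 1+\frac{(d-1)(t+1)}{tr}\ \ge\ \frac1{V(t)}.$$
The first inequality uses $2j-1\le2g+1$ and (A.7), and the last uses $r\le t+1$. Lemma 4 completes the proof. □
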